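\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\col}{col}
\allowdisplaybreaks

\title{\bf Minimizing subsidies for envy-freeness:\\an approximation scheme in rank two\\and hardness in rank three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envy among agents with additive valuations for indivisible goods can always be removed by subsidies. Caragiannis and Ioannidis showed that the minimum total subsidy has an additive approximation scheme when the number of agents is constant, and is hard to approximate when it is not. We allow any number of agents and locate the boundary in terms of the rank of the valuation matrix.

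For rank at most two and every fixed $\epsilon>0$, we compute in polynomial time an exactly envy-free outcome whose average subsidy exceeds the minimum by at most $\epsilon$ times the largest bundle value in an optimal allocation. The algorithm works whenever the valuation vectors lie on a constant number of planes. For rank three, no such scheme exists unless $\mathrm{P}=\mathrm{NP}$: avoiding a constant overpayment per agent is NP-hard, even with twice as many items as agents and all item values in $[1/2,1]$.

The threshold comes from the cost of removing a small amount of envy. Suppose that bundles are worth at most $1$ and all envy is at most $\delta$. If the valuations have affine dimension one, two, or three, then redistributing the bundles gives exact envy-freeness at a worst-case extra subsidy per agent of $\Theta(\sqrt{\delta})$, $\Theta(1/\log^2(1/\delta))$, or $\Theta(1)$, respectively.
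\end{abstract}

\section{Introduction}
A division of goods is {\em envy-free} if everybody likes her own share at least as much as any other. Indivisible goods often admit no such division, and a standard remedy is to add money \cite{HS19}. For $n$ agents with additive valuations, the worst case is understood: if no item is worth more than $v^*$ to anybody, a total subsidy of $(n-1)v^*$ suffices and may be needed \cite{BDN20}. A particular instance, however, may need far less, and whoever pays would like to spend only what that instance requires.

Caragiannis and Ioannidis \cite{CI21} formalized this goal as the problem SMEF (Subsidy Minimization for Envy-Freeness). Let $\chi$ be the minimum total subsidy. Deciding whether $\chi=0$ is NP-hard, so they studied additive approximations. Their algorithm spends at most $\chi+\epsilon\max v$, where $\max v$ is the largest value of an agent for the set of all $m$ items. It takes time $\bigO((m/\epsilon)^{n^2+2})$ for constant $n$. They also proved that this guarantee is NP-hard to achieve for unbounded $n$.

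What can be done for a large population with structured preferences? A common model describes each item by $r$ features and each agent by the weights she gives to them. The matrix of values then has rank at most $r$. Instances with few agents, few types of agents, or few types of items all have small rank. Since vectors of fixed dimension can be rounded to constantly many classes, one might expect an approximation scheme for every fixed rank. We prove that such a scheme exists up to rank two and, unless $\mathrm{P}=\mathrm{NP}$, no further.

Our positive result (Theorem~\ref{thm:scheme}) concerns instances whose valuation vectors lie on a constant number of affine planes. This includes rank two, as well as any constant number of agents or of agent types. For every fixed $\epsilon>0$ and any number of agents, we compute in polynomial time an exactly envy-free outcome with total subsidy at most
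\[
\chi+\epsilon nW^*,
\]
where $W^*$ is the largest value of an agent for a single bundle of an optimal allocation. The degree of the polynomial does not depend on $\epsilon$. The guarantee is strongest when $W^*=\bigO(v^*)$; the error is then an arbitrarily small fraction of the worst-case subsidy. If the agents' values for each item are within a constant factor of each other, we also obtain the bound $(1+\epsilon)\chi+\epsilon\max v$.

Our negative result (Theorem~\ref{thm:hard}) rules out both guarantees in rank three. For a constant $c>0$, it is NP-hard to spend at most $\chi+cn$, even if $m=2n$ and all item values lie in $[1/2,1]$. If a common value is added to each item, so that the valuations still have affine dimension three, it is NP-hard to distinguish $\chi\le n^{0.9}$ from $\chi\ge cn$ (Theorem~\ref{thm:small}).

The source of the threshold is the demand for {\em exact} envy-freeness. In every fixed rank, given a bound $W\ge W^*$, rounding produces an outcome with subsidy at most $\chi$ and envy at most $\delta W$ (Lemma~\ref{lem:round}). The remaining envy has to be paid for, and it accumulates along paths of agents. This is why the analysis in \cite{CI21} needs a precision that grows with $n$. We determine how much can accumulate when $n$ is unbounded and the dimension is fixed (Theorems~\ref{thm:repair} and~\ref{thm:tight}). If bundles are worth at most $1$ and may be redistributed, the answer is as follows.
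\begin{center}
\begin{tabular}{lccc}
\toprule
affine dimension of the valuations & $1$ & $2$ & $\ge 3$\\
\midrule
worst-case extra subsidy per agent to remove envy $\delta$ & $\Theta(\sqrt\delta)$ & $\Theta(1/\log^2(1/\delta))$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{center}
Roughly, a long path of envy has to stay away from itself in the space of preferences, since otherwise a redistribution would cut it short. The plane has just too little room for such a path. Three dimensions have enough room to place a copy of a hard optimization problem on each of its steps.

\subsection{Related work}
We use the model of Halpern and Shah \cite{HS19}. Much of the later work bounds the worst-case subsidy, for additive goods \cite{BDN20}, for goods and chores \cite{LMS26}, and for more general valuations \cite{KMS23,DS26}. The closest work to ours is \cite{CI21}. Subsidy minimization has also been studied in house allocation, where each agent gets one item. It is NP-hard there \cite{CLS24}, and Dai et al.~\cite{DLWZ26} solve it for two agent types, and for boundedly many types with binary values.

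For identical valuations, SMEF is equivalent to makespan minimization. Our guarantee then corresponds to that of Hochbaum and Shmoys \cite{HS87}, and the stronger bound $\chi+\epsilon nv^*$ follows from Buchem et al.~\cite{BRVW21}. Low-rank valuations have been used to approximate market equilibria \cite{KPSS19}. Low rank has also been studied in scheduling \cite{BKTW13}, where makespan minimization is APX-hard in rank three \cite{CMYZ17}. Our rounding step is an adaptation of standard techniques for scalar and vector scheduling \cite{AAWY98,ET03,CK04}.

Bounds of order $n\delta$ on the distance between approximate and exact equilibrium prices go back to Demange, Gale, and Sotomayor \cite{DGS86}. Envy-free payments are dual solutions of an assignment problem, and the uniqueness of such solutions is studied in optimal transport \cite{SHM22,F26}. Our planar bound can be read as a finite, quantitative counterpart of the Morse--Sard theorem for differences of convex functions on $\R^2$; see \cite{PZ06}. Its proof uses Minty's change of variables \cite{M62} and applies isoperimetry at every scale, an idea used for embeddings of ultrametrics by B\u{a}doiu et al.~\cite{BCIS06}. Our lower bounds are inspired by Whitney's function that is not constant on a connected set of critical points \cite{W35}. The gadget in the reduction is based on deleting vertices to shorten the paths of an acyclic graph \cite{PRS94}.

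\subsection{Roadmap}
Section~\ref{sec:prelim} contains definitions. Section~\ref{sec:repair} bounds the cost of removing small envy, and Section~\ref{sec:alg} uses this bound in the approximation scheme. Section~\ref{sec:hard} proves the hardness results and shows that the bounds of Section~\ref{sec:repair} are tight. Open problems appear in Section~\ref{sec:open}.

\section{Preliminaries}\label{sec:prelim}
An instance has agents $1,\dots,n$ and a set $M$ of $m$ items. Agent $i$ has a rational value $v_i(g)\ge0$ for item $g$, and $v_i(B)=\sum_{g\in B}v_i(g)$. We write $v^*=\max_{i,g}v_i(g)$ and $\max v=\max_iv_i(M)$, and assume $v^*>0$. An allocation $X=(X_1,\dots,X_n)$ is a partition of $M$ into possibly empty bundles. For payments $\pi\in\R^n_{\ge0}$, the pair $(X,\pi)$ is {\em $\delta$-envy-free} if
\[
v_i(X_i)+\pi_i\ge v_i(X_j)+\pi_j-\delta\qquad\text{for all }i,j.
\]
It is {\em envy-free} if this holds with $\delta=0$, and $X$ is then called {\em envy-freeable}. SMEF asks for an envy-free pair of minimum total subsidy $\chi=\sum_i\pi_i$.

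Let $W(X)=\max_{i,j}v_i(X_j)$, so that $v^*\le W(X)\le\max v$. Let $W^*$ be the smallest value of $W(O)$ over optimal allocations $O$. Subtracting the smallest payment from all payments preserves envy-freeness. After that, every payment is at most $W(X)$, because an unpaid agent envies nobody.

We regard $v_1,\dots,v_n$ as vectors in $\R^m$. The {\em rank} of the instance is the dimension of their linear span, and its {\em dimension} is that of their affine hull. The instance is {\em $k$-planar} if the vectors lie in a union of $k$ affine subspaces of dimension at most two. Instances of rank two are $1$-planar, and $k$-planar instances have rank at most $3k$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_1$-norm. Logarithms are binary. We need the following standard fact; see \cite{AK08}.

\begin{lemma}\label{lem:basis}
A finite set of vectors that spans a space of dimension $r$ contains $r$ vectors of which every member is a linear combination with coefficients in $[-1,1]$.
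\end{lemma}
\begin{proof}
Choose $r$ members whose determinant in that space has maximum absolute value, and apply Cramer's rule.
\end{proof}

A {\em redistribution} of $X$ permutes its bundles among the agents. The {\em welfare} of $X$ is $\sum_iv_i(X_i)$.

\begin{theorem}[\cite{HS19}]\label{thm:hs}
An allocation is envy-freeable if and only if it has maximum welfare among its redistributions. Its minimum envy-free payments can then be computed in polynomial time.
\end{theorem}

To {\em repair} an allocation means to compute a redistribution of maximum welfare, by bipartite matching, together with its minimum payments. Their sum is the {\em repair cost}. This cost does not depend on which optimal redistribution is chosen. Indeed, attach the envy-free payments of one of them to the bundles. Passing to another one makes no agent better off and preserves the total utility, so every agent still gets a best bundle.

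As a warmup, we show that very little envy can be expensive to repair. Take $n$ items. Agent $i$ values item $i$ at $1-1/n$, item $i-1$ (if it exists) at $1$, and the other items at $0$. Giving item $i$ to agent $i$ is $(1/n)$-envy-free without payments. It maximizes welfare among redistributions, since any other one gives somebody a worthless item. But agent $i$ must be paid $1/n$ more than agent $i-1$, so the repair cost is $(n-1)/2$.

\section{Repairing an almost envy-free allocation}\label{sec:repair}
We now show that this behavior is impossible on a bounded number of planes.

\begin{theorem}\label{thm:repair}
There is an absolute constant $C$ with the following property. Let $0<\delta\le1/2$, and let $(A,q)$ be a $\delta W$-envy-free pair with $W(A)\le W$. If the instance is $k$-planar, the repair cost of $A$ is at most
\[
\sum_jq_j+\frac{Ck}{\log^2(1/\delta)}\,nW.
\]
If the instance has dimension at most one, the repair cost is at most $\sum_jq_j+9\sqrt\delta\,nW$.
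\end{theorem}

From an expensive repair we will extract a long sequence of points whose distances grow with the distance of their indices. The next lemma limits the length of such a sequence. Comparing areas gives only $K=\bigO(R^2)$, which would make the theorem trivial; the whole content lies in the logarithmic gain.

\begin{lemma}\label{lem:pack}
Let $z_0,\dots,z_{K-1}$ be points in a disc of radius $R\ge2$ in $\R^2$ with $|z_a-z_b|^2\ge|a-b|$ for all $a,b$. Then $K=\bigO(R^2/\log^2R)$.
\end{lemma}
\begin{proof}
Assume $K\ge3$ and let $L\ge1$ be the largest integer with $2^L\le K-1$. For $z\in\R^2$, define
\[
F^+(z)=\min_a\left(a+4|z-z_a|^2\right),\qquad F^-(z)=\max_b\left(b-4|z-z_b|^2\right),\qquad\Delta=F^+-F^-.
\]
Let $a$ and $b$ attain the two extrema at $z$. Since $b-a\le|z_a-z_b|^2\le2|z-z_a|^2+2|z-z_b|^2$, we have $\Delta(z)\ge2|z-z_a|^2+2|z-z_b|^2$. Hence $F^-\le F^+$ and, almost everywhere,
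\begin{equation}\label{eq:grad}
|\nabla F^\pm|\le8\sqrt{\Delta/2}\le6\sqrt\Delta.
\end{equation}
For a bounded open interval $I$, let $E(I)=\{z:F^-(z)\in I\text{ and }F^+(z)\in I\}$. This set is bounded, $\Delta$ is at most the length of $I$ on it, and disjoint intervals give disjoint sets. For $1\le j\le L$, define $g_j\ge0$ so that $2^jg_j^2$ is the infimum of the area of $E(I)$ over the intervals $I\subseteq(0,2^L)$ of length $2^j$.

Such an interval of length $2$ contains an integer $a$ at distance at least $1/2$ from its ends. Then $E(I)$ contains all $z$ with $|z-z_a|^2<1/8$. Thus $g_1\ge\sqrt{\pi/16}$.

Next, let $I=(\alpha,\beta)\subseteq(0,2^L)$ have length $2^j$ with $j\ge2$, and put
\[
u=\max\left\{0,\ \min\left\{1,\ \frac{F^--\alpha}{2^{j-2}},\ \frac{\beta-F^+}{2^{j-2}}\right\}\right\}.
\]
The function $u$ is Lipschitz, vanishes outside $E(I)$, and equals $1$ on $E(I')$, where $I'$ is the middle half of $I$. The functional form of the isoperimetric inequality \cite{FF60} states that $\int|\nabla u|\ge2\sqrt\pi\,(\int u^2)^{1/2}$ for every compactly supported Lipschitz function on $\R^2$. With (\ref{eq:grad}), it gives
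\[
24\cdot2^{-j}\int_{E(I)}\sqrt\Delta\ \ge\ 2\sqrt\pi\cdot2^{(j-1)/2}g_{j-1},
\qquad\text{and so}\qquad
\int_{E(I)}\sqrt{\Delta/2^j}\ \ge\ \frac{2^jg_{j-1}}{10}.
\]
Now let $J\subseteq(0,2^L)$ have length $2^\ell$, and let $2\le j\le\ell$. Splitting $J$ into $2^{\ell-j}$ intervals of length $2^j$, we get
\[
\int_{E(J)\cap\{\Delta\le2^j\}}\sqrt{\Delta/2^j}\ \ge\ \frac{2^\ell g_{j-1}}{10}.
\]
Sum this over $j$. At each point of $E(J)$, the integrands add up to at most $\sum_{i\ge0}2^{-i/2}<4$. Therefore
\[
g_\ell^2\ge(g_1+\dots+g_{\ell-1})/40\qquad\text{for }2\le\ell\le L.
\]
As $\ell(\ell-1)/2\ge\ell^2/4$ for $\ell\ge2$, induction yields $g_\ell\ge\ell/160$.

Finally, each $z\in E((0,2^L))$ satisfies $4|z-z_a|^2<2^L\le|z_0-z_{2^L}|^2\le4R^2$ for some $a$. So this set lies in a disc of radius $2R$, and $2^L(L/160)^2\le4\pi R^2$. Since $K\le2^{L+1}$, we obtain $K\log^2K=\bigO(R^2)$. This proves the lemma if $K\ge R$, and the case $K<R$ is immediate.
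\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Scale so that $W=1$ and write $v_{ij}=v_i(A_j)$. Fix a redistribution of maximum welfare, in which agent $i$ gets $A_{\sigma(i)}$. We attach payments to bundles. Among all vectors $p\ge q$ that make this redistribution envy-free, choose one of minimum sum. Such vectors exist by Theorem~\ref{thm:hs}, since a constant can be added to all payments. Let $h=p-q$ and $H=\max_jh_j$. It suffices to bound $H$, and we may assume $H>0$.

Call $j$ a {\em best bundle} of agent $i$ if it maximizes $v_{ij}+p_j$. Call $i$ a {\em witness} for the level $t$ if $h_i>t$ and some best bundle $j$ of hers has $h_j\le t$.

Every $t\in[0,H)$ has a witness. Otherwise, consider the non-empty set $S=\{j:h_j>t\}$. All best bundles of the agents in $S$ have indices in $S$, so $\sigma(S)=S$. Lowering the payments of the bundles in $S$ by the same sufficiently small amount then preserves both envy-freeness and $p\ge q$. This contradicts the choice of $p$.

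Let $i$ be a witness for $s$, with best bundle $j$ such that $h_j\le s$, and let $i'$ be a witness for $t$. Then
\[
v_{ii'}+q_{i'}+t\le v_{ii'}+p_{i'}\le v_{ij}+p_j\le v_{ij}+q_j+s\le v_{ii}+q_i+\delta+s.
\]
Also $v_{i'i}+q_i\le v_{i'i'}+q_{i'}+\delta$. Adding the two inequalities and using the symmetry between $s$ and $t$, we get
\begin{equation}\label{eq:witness}
v_{ii}+v_{i'i'}-v_{ii'}-v_{i'i}\ge|t-s|-2\delta.
\end{equation}
Choose a witness for each multiple of $3\delta$ in $[0,H)$. One of the $k$ planes contains the valuations of the witnesses for $K\ge H/(3k\delta)$ of these levels. List these witnesses as $i_0,\dots,i_{K-1}$, in increasing order of level. For $i_a$ and $i_b$ with $a\ne b$, the right side of (\ref{eq:witness}) is at least $\delta|a-b|$.

Apply Lemma~\ref{lem:basis} to the vectors $v_{i_a}-v_{i_0}$, which span a space of dimension at most two. Each of them takes values in $[-1,1]$ on the bundles of $A$. Hence there are $\theta_i,x_j\in[-1,1]^2$ such that $v_{ij}=v_{i_0j}+\theta_i\cdot x_j$ for every listed witness $i$ and every $j$. The left side of (\ref{eq:witness}) equals $(\theta_i-\theta_{i'})\cdot(x_i-x_{i'})$. Put
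\[
z_a=\frac{\theta_{i_a}+x_{i_a}}{2\sqrt\delta}.
\]
The inequality $|\theta+x|^2\ge4\,\theta\cdot x$ gives $|z_a-z_b|^2\ge|a-b|$. Moreover, $|z_a|\le\sqrt{2/\delta}$. By Lemma~\ref{lem:pack},
\[
H\le3k\delta K=\bigO\left(k/\log^2(1/\delta)\right).
\]
In dimension one, take $k=1$. The $z_a$ are then numbers in $[-1/\sqrt\delta,1/\sqrt\delta]$ at mutual distance at least $1$. So $K\le2/\sqrt\delta+1$ and $H\le9\sqrt\delta$.
\end{proof}

\section{An approximation algorithm}\label{sec:alg}
The algorithm has two phases. The first finds a cheap pair that is almost envy-free. It glues small items together, rounds items, agents, and payments to constantly many classes, and solves integer programs of constant size. The second phase repairs the allocation. Only the second phase needs planarity.

\begin{lemma}\label{lem:round}
For every fixed $r$, there is an algorithm that takes an instance of rank $r$ and rationals $W>0$ and $\delta\in(0,1)$, and either fails or returns a $\delta W$-envy-free pair $(A,q)$ with $W(A)\le3rW$. If $(O,\pi)$ is any envy-free pair with $W(O)\le W$, then the algorithm does not fail and $\sum_iq_i\le\sum_i\pi_i$. Its running time is a function of $\delta$ times a polynomial in the input size.
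\end{lemma}
\begin{proof}
Scale so that $W=1$. By trying all sets of $r$ agents, find valuations as in Lemma~\ref{lem:basis}. Let $a(B)\in\R^r_{\ge0}$ list their values for a set $B$ of items. Then $v_i(B)=\theta_i\cdot a(B)$ with $\theta_i\in[-1,1]^r$. Call $\|a(B)\|$ the {\em size} of $B$; sizes are additive. Items of size zero are worthless and can be given to anybody, so we ignore them. Set
\[
\eta=1/\lceil33r/\delta\rceil,\qquad D=(r/\eta+1)^r,\qquad\lambda=\eta/D.
\]

\emph{Pieces.} An item is {\em small} if its size is less than $\lambda$. Each other item forms a {\em piece} by itself. Classify the small items by the vector obtained from $a(g)/\|a(g)\|$ by rounding each coordinate down to a multiple of $\eta/r$. There are at most $D$ classes. If $B$ consists of items from the class with vector $d$, then $\|d\|\le1$ and
\begin{equation}\label{eq:direction}
\big\|a(B)-\|a(B)\|\,d\big\|\le\eta\|a(B)\|.
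\end{equation}
Group the items of each class greedily into pieces of size in $[\lambda,2\lambda)$ and at most one smaller piece. If any piece has size more than $r$, the algorithm fails.

\emph{Rounding.} The {\em kind} of a piece $B$ is $a(B)$ with each coordinate rounded down to a multiple of $\eta\lambda/r$. A {\em configuration} is a multiset of at most $3r/\lambda$ kinds whose sum $y$ satisfies $\|y\|\le2r$. The {\em type} $\tilde\theta_i$ of agent $i$ is $\theta_i$ with each coordinate rounded down to a multiple of $\eta$. If the pieces of a bundle $B$ form a configuration with sum $y$, then $\|a(B)-y\|\le3r\eta$. Consequently, for every agent $i$,
\begin{equation}\label{eq:round}
v_i(B)\le3r\qquad\text{and}\qquad|v_i(B)-\tilde\theta_i\cdot y|\le5r\eta.
\end{equation}

\emph{Integer programs.} A {\em role} consists of a type, a configuration, and a payment in $\{0,\eta,\dots,1\}$. A set of roles is {\em compatible} if
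\[
\tilde\theta\cdot y+q\ge\tilde\theta\cdot y'+q'-23r\eta
\]
whenever it contains a role with type $\tilde\theta$, sum $y$, and payment $q$, and a role with sum $y'$ and payment $q'$. For each compatible set, form an integer program with one non-negative variable per role, counting how often the role is used. The constraints require the correct number of agents of each type and the correct number of pieces of each kind. The objective is to minimize the total payment. The number of programs and their numbers of variables and constraints depend only on $r$ and $\delta$. Lenstra's algorithm \cite{L83} solves them within the stated time.

If no program is feasible, the algorithm fails. Otherwise it takes a cheapest solution, assigns the roles to agents of the right types, and deals out the pieces accordingly. By (\ref{eq:round}), the resulting pair $(A,q)$ has $W(A)\le3r$ and envy at most $33r\eta\le\delta$.

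\emph{Comparison with $(O,\pi)$.} We may assume that $\pi\in[0,1]^n$. Every bundle of $O$ has size at most $r$, and $2\lambda\le1$, so no piece is too large. We first turn $O$ into an allocation $O'$ that splits no piece. Items that are not small stay where they are. For one class of small items, let $\mu_j$ be the total size of its items in $O_j$. Divide $[0,\sum_j\mu_j)$ into consecutive half-open intervals in two ways: according to the numbers $\mu_j$, and according to the sizes of the pieces of the class. Give each piece to the agent whose interval contains its left endpoint. This changes $\mu_j$ by at most $2\lambda$. By (\ref{eq:direction}), it changes $a(O_j)$ by at most $2\lambda+\eta(2\mu_j+2\lambda)\le4\lambda+2\eta\mu_j$ in norm. Summing over the classes gives
\[
\|a(O'_j)-a(O_j)\|\le4\eta+2r\eta\le6r\eta.
\]
Thus $O'_j$ has size at most $2r$ and contains at most $2r/\lambda+D\le3r/\lambda$ pieces. They form a configuration, and by (\ref{eq:round}) its sum $y_j$ satisfies $|v_i(O_j)-\tilde\theta_i\cdot y_j|\le11r\eta$ for all $i$. Round each $\pi_j$ down to a multiple of $\eta$. Since $(O,\pi)$ is envy-free, the resulting roles are compatible. They give a feasible solution of cost at most $\sum_j\pi_j$.
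\end{proof}

We can now describe the whole algorithm for a $k$-planar instance, whose rank is $r\le3k$. Choose $\delta\le1/2$ so that $\log^2(1/\delta)\ge18Ck^2/\epsilon$. For each $W=2^sv^*$ with $s=0,1,\dots,\lceil\log m\rceil$, run the algorithm of Lemma~\ref{lem:round} and repair the allocation it returns, if any. Output the cheapest of the resulting envy-free pairs. The planes need not be known.

Let $(O,\pi)$ be any envy-free pair. One of the values tried satisfies $W(O)\le W\le2W(O)$. For this value we obtain a pair $(A,q)$ with $\sum_iq_i\le\sum_i\pi_i$. Apply Theorem~\ref{thm:repair} with $3rW\le18kW(O)$ in place of $W$. It shows that the repair adds at most $\epsilon nW(O)$ to the total subsidy. We have proved the following.

\begin{theorem}\label{thm:scheme}
Fix $k$. Given $\epsilon>0$ and a $k$-planar instance with any number of agents, the algorithm computes an envy-free pair whose total subsidy is at most $\sum_i\pi_i+\epsilon nW(O)$ for every envy-free pair $(O,\pi)$. In particular, it spends at most $\chi+\epsilon nW^*$. Its running time is a function of $\epsilon$ times a polynomial in the input size.
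\end{theorem}

When the agents' values are comparable, the error can be expressed by the benchmark of \cite{CI21}.

\begin{corollary}\label{cor:ratio}
Fix $k$, $\alpha\ge1$, and $\epsilon>0$. For $k$-planar instances with $v_i(g)\le\alpha v_j(g)$ for all $i,j,g$, an envy-free pair with total subsidy at most $(1+\epsilon)\chi+\epsilon\max v$ can be computed in polynomial time.
\end{corollary}
\begin{proof}
Let $(O,\pi)$ be optimal with $W^*=v_a(O_b)$. For every agent $i$, we have $W^*\le\alpha v_i(O_b)\le\alpha(v_i(O_i)+\pi_i)\le\alpha^2(v_1(O_i)+\pi_i)$. Summing over $i$ gives
\begin{equation}\label{eq:ratio}
nW^*\le\alpha^2(\max v+\chi).
\end{equation}
Now apply Theorem~\ref{thm:scheme} with accuracy $\epsilon/\alpha^2$.
\end{proof}

A running time polynomial in $1/\epsilon$ is impossible in Theorem~\ref{thm:scheme} unless $\mathrm{P}=\mathrm{NP}$. For identical integer valuations, $\chi$ is an integer, and deciding whether it is zero contains the strongly NP-hard problem {\sc 3-Partition}.

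\section{Hardness of approximating SMEF in rank three}\label{sec:hard}
We now show that the guarantees of Section~\ref{sec:alg} do not survive a third feature.

\begin{theorem}\label{thm:hard}
For some constant $c>0$, it is NP-hard to compute an envy-free pair with total subsidy at most $\chi+cn$, even for instances of rank at most three with $m=2n$ items and all item values in $[1/2,1]$.
\end{theorem}

Such instances have $\max v\le2n$ and, by \cite{BDN20}, $\chi\le n$. Inequality (\ref{eq:ratio}) does not use planarity and gives $W^*\le12$. So we obtain the following classification.

\begin{corollary}
Suppose that $\mathrm{P}\ne\mathrm{NP}$. On instances of rank at most $r$, total subsidy $\chi+\epsilon nW^*$ is achievable in polynomial time for every fixed $\epsilon>0$ if and only if $r\le2$. The same is true of the bound $(1+\epsilon)\chi+\epsilon\max v$ when all item values are restricted to $[1/2,1]$.
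\end{corollary}

We reduce from the following problem, which is NP-hard for some rational constant $\gamma\in(0,1]$. The input is a graph $G$ with a proper coloring $\col:V(G)\to\{1,2,3\}$ and an integer $1\le\kappa\le|V(G)|$. The task is to distinguish the case that $G$ has a vertex cover of size $\kappa$ from the case that all vertex covers have size at least $(1+\gamma)\kappa$. A constant gap of this kind is known for graphs of maximum degree three \cite{CC06}. Subdividing every edge of such a graph twice provides the coloring. It also preserves a constant gap, since it raises the cover number by exactly the number of edges, which is at most three times the cover number.

\subsection{The reduction}
We place agents and items along a directed network in $\Z^3$. The network consists of many copies of a gadget for $G$, connected in series. Unless special items are spent on a vertex cover in a copy, that copy forces a tiny increase in the payments of all later agents. The network is folded so compactly that these increases add up to a constant fraction of the value of an item.

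\paragraph{Folding.} A {\em block} is a finite directed graph whose nodes are points of $\Z^d$ in a box $[0,S_1]\times\dots\times[0,S_d]$. Its points include the origin, called the {\em entry}, and the opposite corner, called the {\em exit}. Each arc $e$ has a weight $b_e\in\{-1,0,1\}$. Each point $w$ has a label $\psi(w)$, with $0=\psi(\text{entry})\le\psi(w)\le\psi(\text{exit})$. A {\em unit arc} joins two points at distance $1$. A function $\varphi$ on the points is {\em slow} if
\[
|\varphi(w)-\varphi(w')|\le18|w-w'|^2\qquad\text{for all points }w,w'.
\]
Any function whose values lie in an interval of length $18$ is slow. The next construction is a Peano curve with gaps.

\begin{lemma}\label{lem:fold}
Let $d\le3$, and let $\mathcal B_0$ be a block in $\Z^d$ with exit label $18$ and longest side $S$. For every $K=3^L$, there is a block $\mathcal B_L$ with the following properties.
\begin{itemize}
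\item It consists of $K$ copies of $\mathcal B_0$ and $K-1$ connectors. The copies are obtained by translations and coordinate reflections, and their boxes are disjoint. The entry is that of the first copy and the exit is that of the last.
\item Connector $i$ is a directed path of unit arcs of weight $0$ from the exit of copy $i$ to the entry of copy $i+1$. It meets the boxes of the copies only at its ends.
\item The labels in copy $i$ are those of $\mathcal B_0$ plus $18(i-1)$, labels are constant on each connector, and $\psi$ is slow.
\item The longest side is $\bigO\big(3^{L/d}\big(S+\sum_{j<L}3^{j/2-j/d}\big)\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
To obtain $\mathcal B_{j+1}$, place three copies of $\mathcal B_j$ in a row along axis $1+(j\bmod d)$, with gaps of width $\lceil3^{(j+1)/2}\rceil$ between their boxes. Reflect the middle one, within its box, in all other coordinates. The exit of each of the first two copies now faces the entry of the next, and we join them by a straight connector. Add $18\cdot3^j$ to the labels of the second copy and $36\cdot3^j$ to those of the third. The result is a block with exit label $18\cdot3^{j+1}$.

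We check by induction that $\psi$ is slow. Two points on opposite sides of a gap have squared distance at least $3^{j+1}$, which suffices. Any other two points lie in one copy of $\mathcal B_j$ together with its adjacent new connectors. Move each of them that lies on such a connector to the connector's end in that copy. This preserves labels and does not increase the distance, so the induction hypothesis applies.

Each side is tripled once every $d$ steps. Hence the initial side contributes at most $3^{\lceil L/d\rceil}S$ to the final side, and the gaps of step $j$ contribute $\bigO(3^{j/2}3^{(L-j)/d})$.
\end{proof}

\paragraph{The gadget.} Form an acyclic graph with nodes $s$, $t$, and two nodes $a^-,a^+$ for every vertex $a$ of $G$. We call its edges {\em links}. They are:
\begin{itemize}
\item a {\em vertex link} $a^-\to a^+$ of weight $1$ for every vertex $a$;
\item a link $s\to a^-$ of weight $0$ and a link $a^+\to t$ of weight $-1$ for every vertex $a$;
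\item a link $a_1^+\to a_2^-$ of weight $0$ for every edge $\{a_1,a_2\}$ with $\col(a_1)<\col(a_2)$;
\item a link $s\to t$ of weight $0$.
\end{itemize}
Number the nodes $1,\dots,\nu$ in topological order, with $s$ first and $t$ last. Number the links $1,\dots,\mu$ in non-decreasing order of their tails. Then every link that enters a node precedes every link that leaves it.

We draw this graph in $\Z^3$. Node $i$ becomes the {\em rail} $(0,i,0)\to(\mu+1,i,0)$. Link number $\ell$, from $i$ to $j$, becomes the {\em bridge}
\[
(\ell,i,0)\to(\ell,i,1)\to(\ell,j,1)\to(\ell,j,0).
\]
Extend the rail of $s$ by the initial segment $(0,0,0)\to(0,1,0)$. Extend the rail of $t$ by $(\mu+1,\nu,0)\to(\mu+1,\nu+1,0)\to(\mu+1,\nu+1,1)$. Multiply all coordinates by $\Lambda=\lceil16\kappa/\gamma\rceil$. The two vertical segments in the bridge of each vertex link remain single arcs, called {\em long arcs}. All other segments are subdivided into unit arcs. The first arc of each bridge gets the weight of its link, and all other arcs get weight $0$. By the numbering of the links, every path of links from $s$ to $t$ gives a directed path of the same weight from the entry to the exit.

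The rails of $s$, $a^-$, $a^+$, and $t$ get labels $0$, $6\col(a)-6$, $6\col(a)$, and $18$, respectively. The inner points of the bridge of $a^-\to a^+$ get label $6\col(a)-3$. The inner points of any other bridge get the label of the rail where it starts. This defines a block $\mathcal B_0$, in which every arc $e=(u,u')$ satisfies
\begin{equation}\label{eq:label}
\psi(u')-\psi(u)\ge\begin{cases}b_e+2&\text{if $e$ is long,}\\ b_e&\text{otherwise.}\end{cases}
\end{equation}

\paragraph{The network.} Let $S$ be the longest side of $\mathcal B_0$. Let $K=3^L$ be the least power of three that is at least $S^6$ and at least a sufficiently large constant $K_0$. Apply Lemma~\ref{lem:fold} with $d=3$. Let $z$ be the exit and $R$ the longest side of the resulting block. The lemma gives $R=\bigO(\sqrt K)$, and slowness of $\psi$ gives $K\le|z|^2\le3R^2$. Also $\Lambda\le K^{1/6}$ and $\Lambda\le R$.

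Let $n_0=\bigO(R^3)$ be the number of arcs. Add $Kn_0$ {\em loops} $(z,z)$ of weight $0$, and let $n=(K+1)n_0$ be the new number of arcs. All of them satisfy (\ref{eq:label}).

\begin{claim}\label{cl:empty}
For every arc $(u,u')$ and every point $w$ of the network,
\[
(w-u)\cdot(w-u')\ge\tfrac12\min\left\{|w-u|^2,|w-u'|^2\right\}.
\]
\end{claim}
\begin{proof}
This is clear for loops. For an arc of length $\ell>0$, let $x$ be the component of $w-u$ along the arc, and let $\rho$ be the distance from $w$ to the line through the arc. The left side is $\rho^2+x(x-\ell)$. If $x\notin(0,\ell)$, then $x(x-\ell)\ge\min\{x^2,(x-\ell)^2\}$ and we are done. This covers unit arcs, because $x$ is an integer.

Otherwise the arc is long and the height of $w$ is strictly between those of its ends. Then $w$ lies on another vertical segment of the same gadget, or outside the box of that gadget. In both cases $\rho\ge\Lambda$. The left side is thus at least $\rho^2-\Lambda^2/4\ge\frac12(\rho^2+\Lambda^2/4)$, which is at least the right side.
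\end{proof}

Fix $\tau=1/100$. The next claim will show that an item placed near the middle of an arc only needs to be checked against agents at the two ends.

\begin{claim}\label{cl:local}
Let $(u,u')$ be an arc, let $y=(u+u')/2+\tau\zeta$ with $|\zeta|\le3$, and put $\beta=(u'-u)\cdot\zeta$. Let $f(w)$ equal $w\cdot y-|w|^2/2$ plus a constant. Then $f(u')-f(u)=\tau\beta$. Moreover, for every slow function $\varphi$ and every point $w$ of the network,
\[
f(w)-\tau\varphi(w)\le f(u)-\tau\varphi(u)+\tau\max\{0,\ \beta-\varphi(u')+\varphi(u)\}.
\]
\end{claim}
\begin{proof}
Up to a constant, $f(w)=-\frac12(w-u)\cdot(w-u')+\tau w\cdot\zeta$. This gives the first statement, and the second one for $w\in\{u,u'\}$. For any other $w$, let $\bar u$ be the nearer end and $\rho=|w-\bar u|\ge1$. By Claim~\ref{cl:empty},
\[
\big(f(w)-\tau\varphi(w)\big)-\big(f(\bar u)-\tau\varphi(\bar u)\big)\le-\rho^2/4+3\tau\rho+18\tau\rho^2<0.\qedhere
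\]
\end{proof}

\paragraph{The instance.} The instance of SMEF has
\begin{itemize}
\item an agent {\em located} at $u$ for every arc $e=(u,u')$;
\item an item, called an {\em anchor}, for every arc $e=(u,u')$, with {\em position}
\[
x_e=\frac{u+u'}2+\tau b_e\frac{u'-u}{|u'-u|^2},
\]
where $x_e=z$ if $e$ is a loop;
\item $n$ further items, called {\em tokens}. Of these, $\kappa K$ are {\em active} and have position $(0,0,-2\tau/\Lambda)$. The others have position $0$.
\end{itemize}
Anchors have {\em grade} $3$ and tokens have grade $2$. With $\one=(1,1,1)$, an agent located at $w$ values an item of grade $j$ and position $x$ at
\[
(10R\,\one-w)\cdot(1000jR\,\one-x).
\]
The construction takes polynomial time, and the rank is at most three. All locations lie in $[0,R]^3$ and all positions in $[-R,R]^3$. So all values lie between $27\cdot1999R^2$ and $30\cdot3001R^2$. At the end we will divide them by $10^5R^2$, which puts them in $[1/2,1]$.

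Call an allocation {\em regular} if every bundle consists of one anchor and one token. We then index the bundles, and their payments $p_e$, by the arcs of their anchors. For $e=(u,u')$, let $y_e$ be the sum of the two positions in bundle $e$. We can write $y_e=(u+u')/2+\tau\zeta_e$ with $|\zeta_e|\le3$. The {\em effective weight} of $e$ is $\beta_e=(u'-u)\cdot\zeta_e$. It equals $b_e$ if the token is not active. An active token subtracts $2$ on an upward long arc, adds $2$ on a downward long arc, and changes the weight by at most $2/\Lambda$ on any other arc.

Up to a term that depends only on $w$, the utility of an agent located at $w$ for bundle $e$ and its payment is
\[
f_e(w)=w\cdot y_e-|w|^2/2-10R\,\one\cdot y_e+p_e.
\]
Hence a regular pair is envy-free exactly when each agent holds a bundle that maximizes $f_e$ at her location. Claim~\ref{cl:local} applies to $f_e$ with $\beta=\beta_e$.

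Finally, put $\Phi(u)=10R\,\one\cdot u-|u|^2/2$ and $\Gamma=18R\Lambda=\bigO(K^{2/3})$. The function $\Phi$ increases in each coordinate on $[0,R]^3$, so $0=\Phi(0)\le\Phi(u)\le\Phi(z)\le30R^2$ on the network. For $e=(u,u')$ we have $|y_e-u|\le\Lambda$, and therefore
\begin{equation}\label{eq:pay}
|p_e-\Phi(u)-f_e(u)|=|(10R\,\one-u)\cdot(y_e-u)|\le\Gamma.
\end{equation}
We will compare $\chi$ with the threshold $T=n(\Phi(z)+4\Gamma)$.

\subsection{Lower bound on subsidies}
Assume that every vertex cover of $G$ has size at least $(1+\gamma)\kappa$. We show that
\begin{equation}\label{eq:no}
\chi\ge T+\gamma Kn/800.
\end{equation}
The right side is less than $103R^2n$, so the next claim disposes of irregular allocations.

\begin{claim}\label{cl:irregular}
An envy-free pair whose allocation is not regular has total subsidy at least $2000R^2n$.
\end{claim}
\begin{proof}
The grades of all items sum to $5n$, and a bundle has total grade $5$ only if it consists of one anchor and one token. So some bundle has grade at least $6$. Let $Q=R\,\one\cdot(10R\,\one-z)\ge27R^2$. An agent located at $z$ values each item at between $999Q$ and $1001Q$ times its grade. If her own bundle has grade at most $5$, she needs a payment of at least $(6\cdot999-5\cdot1001)Q=989Q$. At most $5n/6$ bundles have grade at least $6$, and at most $n_0\le n/12$ agents are not located at $z$. Hence at least $n/12$ agents need this payment.
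\end{proof}

Now consider a regular envy-free pair, and let $U(w)=\max_ef_e(w)$. The agents need not hold the anchors of their own arcs. The next claim shows that this freedom helps very little.

\begin{claim}\label{cl:path}
Every simple directed path $P$ from $0$ to $z$ satisfies $U(z)-U(0)\ge\tau\sum_{e\in P}\beta_e-\tau\gamma K/8$.
\end{claim}
\begin{proof}
For each arc $e=(u_e,u'_e)$, let $\sigma_e=U(u_e)-f_e(u_e)\ge0$. Then
\[
U(u'_e)-U(u_e)\ge f_e(u'_e)-f_e(u_e)-\sigma_e=\tau\beta_e-\sigma_e.
\]
It thus suffices to bound the sum of $\sigma_e$ over all arcs. Let $w_e$ be the location of the agent who holds bundle $e$. By envy-freeness, $U(w_e)=f_e(w_e)$. The multisets $\{w_e\}$ and $\{u_e\}$ coincide, since both list the locations of all agents. Using this fact and then Claim~\ref{cl:local}, we get
\begin{align*}
\sum_e\sigma_e&=\sum_e\Big(\big(f_e(w_e)-\tau\psi(w_e)\big)-\big(f_e(u_e)-\tau\psi(u_e)\big)\Big)\\
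&\le\tau\sum_e\max\{0,\ \beta_e-\psi(u'_e)+\psi(u_e)\}.
\end{align*}
By (\ref{eq:label}), a term of the last sum is positive only if $e$ has an active token and is not long. It is then at most $2/\Lambda$. The sum is therefore at most $2\kappa K/\Lambda\le\gamma K/8$.
\end{proof}

In each gadget, mark the vertices $a$ for which a long arc in the bridge of $a^-\to a^+$ has an active token. There are $\kappa K$ active tokens, so the marked vertices form a cover in at most $K/(1+\gamma)$ gadgets. Each of the remaining gadgets, of which there are at least $\gamma K/2$, has an edge $\{a_1,a_2\}$ with unmarked ends and $\col(a_1)<\col(a_2)$. Let $P$ traverse such a gadget along
\[
s\to a_1^-\to a_1^+\to a_2^-\to a_2^+\to t,
\]
which has weight $1$. Let it traverse every other gadget along $s\to t$. No long arc of $P$ has an active token, so $\sum_{e\in P}\beta_e\ge\gamma K/2-2\kappa K/\Lambda\ge3\gamma K/8$. Claim~\ref{cl:path} yields $U(z)-U(0)\ge\gamma K/400$.

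Applying (\ref{eq:pay}) to the arc that leaves the origin, whose payment is non-negative, gives $U(0)\ge-\Gamma$. At least $n-2n_0\ge(1-2/K)n$ bundles belong to loops and are held by agents located at $z$. Each of them has $f_e(z)=U(z)$. By (\ref{eq:pay}) again, the total subsidy is at least
\[
(1-2/K)\,n\,\big(\Phi(z)+\gamma K/400-2\Gamma\big).
\]
Since $\Phi(z)=\bigO(K)$ and $\Gamma=\bigO(K^{2/3})$, this proves (\ref{eq:no}) when $K_0$ is large enough.

\subsection{Upper bound on minimum subsidies}
Assume that $G$ has a vertex cover $Z$ of size $\kappa$. We show that $\chi\le T$.

Give each agent the anchor of her own arc. In every copy of the gadget, reflected or not, the bridge of a vertex link has exactly one upward long arc. For each $a\in Z$ and each copy, give an active token to the agent of this arc. Give each other agent one of the other tokens. The bridge of $a^-\to a^+$ now has total effective weight $-1$ if $a\in Z$ and $1$ otherwise.

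Define $\varphi$ to be $0$ on the connectors and on the rails of $s$ and $t$. On the rails of $a^-$ and $a^+$, respectively, let it be $1$ and $0$ if $a\in Z$, and $0$ and $1$ if $a\notin Z$. Across every bridge, $\varphi$ increases by at least the total effective weight of the bridge. This holds with equality for vertex links, and it is immediate for links incident to $s$ or $t$. For a link $a_1^+\to a_2^-$, it could fail only if neither $a_1$ nor $a_2$ were in $Z$.

On the inner points of a bridge, let $\varphi$ be its value at the start of the bridge plus the effective weight of the first arc. Only the first and last arcs of a bridge can have non-zero effective weight. Hence $\varphi(u')-\varphi(u)\ge\beta_e$ for every arc $e=(u,u')$. The values of $\varphi$ lie in $[-1,2]$, so $\varphi$ is slow.

For each $e=(u,u')$, choose $p_e$ so that $f_e(u)=\tau\varphi(u)+2\Gamma$. By Claim~\ref{cl:local}, $f_e(w)\le\tau\varphi(w)+2\Gamma$ for all $e$ and $w$. Every agent attains this bound with her own bundle, so nobody is envious. By (\ref{eq:pay}), $0\le p_e\le\Phi(z)+4\Gamma$. Thus $\chi\le T$.

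After division by $10^5R^2=\bigO(K)$, the gap between $T$ and the bound (\ref{eq:no}) is $\Omega(n)$. This completes the proof of Theorem~\ref{thm:hard}. \qed

\subsection{Adapting the proof to instances with small optimum}
The part $\Phi$ of the payments can be moved into the values of the items.

\begin{theorem}\label{thm:small}
For some constant $c>0$, it is NP-hard to distinguish $\chi\le n^{0.9}$ from $\chi\ge cn$ on instances of dimension at most three with $m=2n$ items and all item values in $[1/2,1]$.
\end{theorem}
\begin{proof}
For every arc $(u,u')$, add $\Phi(u)$ to the value of all agents for its anchor. This translates all valuation vectors by the same vector, so the dimension remains at most three. Since $0\le\Phi(u)\le30R^2\le2Q$, the scaled values remain in $[1/2,1]$, and the proof of Claim~\ref{cl:irregular} is unchanged. In a regular allocation, $f_e$ gains the constant $\Phi(u)$. So (\ref{eq:pay}) and all subsequent arguments hold with $\Phi$ replaced by $0$. After scaling, the two cases give $\chi=\Omega(n)$ and $\chi=\bigO(nK^{-1/3})$. As $K\le n=\bigO(K^{5/2})$, the latter bound is $\bigO(n^{13/15})$, which is at most $n^{0.9}$ for large $K_0$.
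\end{proof}

\subsection{Adapting the construction to the cost of repair}
With a trivial gadget, the same folding shows that Theorem~\ref{thm:repair} has the right dependence on $\delta$. Recall that the repair cost of $A$ never exceeds $nW(A)$.

\begin{theorem}\label{thm:tight}
Let $\omega_1(\delta)=\sqrt\delta$, $\omega_2(\delta)=1/\log^2(1/\delta)$, and $\omega_3(\delta)=1$. For $d\in\{1,2,3\}$ and every sufficiently small $\delta>0$, there is an instance of dimension at most $d$ with an allocation $A$ such that $W(A)\le1$, the pair $(A,0)$ is $\delta$-envy-free, and the repair cost of $A$ is $\Omega(n\,\omega_d(\delta))$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:fold} in $\Z^d$ to a single unit arc of weight $1$ with labels $0$ and $18$. The result is a directed path of unit arcs with total weight $K=3^L$. It lies in $[0,R]^d$, where we take $R$ to be an integer of order $3^L$, $L3^{L/2}$, or $3^{L/2}$ for $d=1,2,3$, respectively. Add as many loops at the exit as the path has arcs. Inequality (\ref{eq:label}) and Claims~\ref{cl:empty} and~\ref{cl:local} hold for this network, with the same proofs.

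For each arc $e=(u,u')$, create an agent located at $u$ and an item, and let $A$ give this item to this agent. With $x_e$ as before, an agent located at $w$ values the item at
\[
3R^2+(w-u)\cdot x_e+|u|^2/2\ \in\ [0,8R^2].
\]
This is affine in $w$, so the dimension is at most $d$. Let $f_e(w)$ be this value minus $3R^2+|w|^2/2$. Then $f_e(u)=0$, and Claim~\ref{cl:local} applies with $\beta=b_e$.

With $\varphi=0$, the claim shows that $(A,0)$ is $\tau$-envy-free. With $\varphi=\psi$, it shows that the payments $p_e=\tau\psi(u)$ make $A$ envy-free. Hence the repair cost is the minimum subsidy for $A$ itself. If an arc $e'$ starts where $e$ ends, envy-freeness requires $p_{e'}\ge p_e+\tau b_e$. So each of the $n/2$ agents of the loops needs a payment of at least $\tau K$.

Divide all values by $8R^2$, and choose the least $L$ with $\tau/(8R^2)\le\delta$. Then $R=\Theta(\delta^{-1/2})$, and the repair cost is $\Omega(nK/R^2)=\Omega(n\,\omega_d(\delta))$.
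\end{proof}

\section{Concluding remarks}\label{sec:open}
We have shown that, with error measured per agent against the largest bundle value, SMEF has an approximation scheme in rank two and, unless $\mathrm{P}=\mathrm{NP}$, none in rank three. Our algorithm does not achieve the bound $\chi+\epsilon nv^*$ when optimal bundles are far more valuable than single items. That bound is achievable for identical valuations \cite{BRVW21}, and Theorem~\ref{thm:hard} excludes it in rank three. We do not know whether it can be achieved in rank two.

The dependence of our running time on $\epsilon$ is very large, since the first phase uses precision $\delta=2^{-\Theta(1/\sqrt\epsilon)}$. By Theorem~\ref{thm:tight}, this precision is needed by any analysis that repairs an arbitrary $\delta$-envy-free pair in dimension two. A faster scheme might choose the almost envy-free pair with the repair in mind.

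Finally, the proof of Theorem~\ref{thm:repair} uses only the values of the agents for the $n$ bundles, and not additivity. It therefore applies to rent division, and to non-additive valuations that depend affinely on two parameters. For such valuations, an approximation scheme requires only a counterpart of Lemma~\ref{lem:round}.

\end{document}
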